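\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\T}{T}
\DeclareMathOperator{\clo}{clo}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{Dual Cone Calculus and the Largest Lossless S-Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hauser derived the S-Lemma from the formula $(C\cap K)^*=C^*+K^*$, which he proved for a class of nonconvex planar sets $C$. We extend the formula to every dimension and every number $m$ of constraints, under a condition that is necessary as well as sufficient. For quadratic functions with Hessians in a given space that contains the identity, the condition says that the smallest eigenvalue always has multiplicity at least $m$. We then determine how far the S-Lemma can be extended. For fixed $m\geq3$, the largest space of smooth functions on $\R^n$ that contains all ball constraints and satisfies the S-Lemma with $m$ constraints has dimension $n^2/(8\lceil m/4\rceil^2)+O(n)$. When $4$ divides $m$ and $n$ is a large multiple of $m$, we find the exact maximum. It is attained by quadratic functions of a quaternionic matrix.
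\end{abstract}

\section{Introduction}

The {\em S-Procedure} certifies that a function $g$ is nonnegative on a set $\{h_1\geq0,\dots,h_m\geq0\}$ by exhibiting multipliers $\xi_i\geq0$ for which $g-\sum\xi_ih_i$ is nonnegative everywhere. For a single quadratic constraint, nothing is lost by insisting on such a certificate.

\begin{theorem}[S-Lemma, \cite{Yak}]\label{classical}
Suppose that $g$ and $h$ are quadratic functions on $\R^n$, that $h$ takes a positive value, and that $g\geq0$ on $\{h\geq0\}$. Then $g-\xi h\geq0$ on $\R^n$ for some $\xi\geq0$.
\end{theorem}

We call a linear space $F$ of real functions on a set {\em $m$-lossless} if multipliers exist whenever $g,h_1,\dots,h_m\in F$, the $h_i$ are simultaneously positive at some point, and $g\geq0$ on $\{h_1\geq0,\dots,h_m\geq0\}$. Constraints may be repeated, so this property becomes stronger as $m$ grows.

Theorem \ref{classical} says that the quadratic functions are $1$-lossless. More constraints can be accommodated in the presence of additional structure. This is known for complex Hermitian forms \cite{FY}, quaternions and Jordan algebras \cite{AP,Fay}, matrix variables \cite{Beck,WK}, and shift-invariant forms \cite{MT}; see \cite{PT} for a survey. Other work gives criteria for a fixed system of quadratic functions \cite{AKW,HN,Huy}, or deduces hidden convexity from topology \cite{CDRS}. Hauser \cite{Hauser} traced Theorem \ref{classical} to the formula
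\begin{equation}\label{formula}
(C\cap K)^*=C^*+K^*.
\end{equation}
His main theorem establishes \eqref{formula}, under a regularity assumption, for closed convex cones $K\subseteq\R^2$ and sets $C\subseteq\R^2$ that he calls homogenization-convex.

In this paper we remove the restriction to the plane, prove a converse, and determine the reach of the resulting calculus. Theorem \ref{calculus} characterizes the sets $C$ that satisfy \eqref{formula} for all strictly feasible systems of $m$ linear constraints. Theorems \ref{quadratic} and \ref{hilbert} turn this into an exact eigenvalue criterion for spaces of quadratic functions, on $\R^n$ and on Hilbert spaces.

Our main results concern functions that need not be quadratic. Call a linear space of functions on $\R^n$ {\em admissible} if it contains the affine functions and $\|x\|^2$, and if its members have second order Taylor expansions at the origin. For $m\leq n$, let $N(n,m)$ be the largest dimension of an admissible $m$-lossless space. We show in Theorem \ref{main} that
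\begin{equation}\label{asymptotic}
N(n,m)=\frac{n^2}{8\lceil m/4\rceil^2}+O(n)\qquad\text{for every fixed }m\geq3.
\end{equation}
In Theorem \ref{exact} we prove that
\begin{equation}\label{value}
N(sm,m)=1+sm+s+\gcd(m,4)\binom s2
\end{equation}
for all $s$ if $m\in\{1,2,4\}$, and for all large $s$ if $m$ is any multiple of $4$. In particular, no function with a second order expansion at the origin can be added to the space in Theorem \ref{classical}. Outside the range of \eqref{value} we do not determine the linear term in \eqref{asymptotic}.

The sufficiency part of Theorem \ref{calculus} is a separation argument close to those of \cite{Hauser} and of de Lara \& Hiriart-Urruty \cite{LH}. Degeneracy at the bottom of the spectrum was used as a sufficient condition for duality by Matveev \cite{Mat}, and for repeated diagonal blocks by Beck \cite{Beck} and Wang \& K{\i}l{\i}n\c{c}-Karzan \cite{WK}. Our criterion identifies the exact threshold for this principle, and its proof uses the extreme point method of Barvinok and Pataki \cite{Bar,Pat}. The idea of bounding a space of functions by its Hessians at one point comes from Kuiper's work on tight immersions \cite{Kui}. We know of no earlier determination of $N(n,m)$.

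\subsection{Notation}

We write $\clo$, $\inter$, $\conv$ and $\cone$ for closure, interior, convex hull and convex conic hull. For a nonempty subset $C$ of a real Hilbert space $V$, we put $\hom(C)=\{\tau x:\tau\geq0,\ x\in C\}$ and $C^*=\{y:\langle x,y\rangle\geq0\ \forall x\in C\}$. The real symmetric $n\times n$ matrices form the space $\mathscr S_n$. A matrix is {\em scalar} if it is a real multiple of $I$. A possibly rectangular matrix $a$ is a {\em similarity} if $a^{\T}a$ is scalar, so a similarity is zero or injective. Hence the members of a linear space of similarities are determined by their first columns. Constants implied by $O(\cdot)$ depend only on $m$.

\section{Homogenization-Convexity of Higher Order}

We adapt the planar notion of \cite{Hauser} to the number of constraints.

\begin{definition}
A nonempty set $C\subseteq V$ is homogenization-convex if $\clo[\hom(C)]$ is convex. It is homogenization-convex of order $m$ if $TC$ is homogenization-convex for every continuous linear map $T:V\to\R^{m+1}$.
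\end{definition}

Since $\clo[\hom(TC)]=\clo[T\clo[\hom(C)]]$, a homogenization-convex set is homogenization-convex of every order.

\subsection{Dual Cone Calculus}

\begin{theorem}\label{calculus}
For a nonempty subset $C$ of a real Hilbert space $V$ and $m\geq1$, the following are equivalent:
\begin{itemize}
\item[i)] $C$ is homogenization-convex of order $m$.
\item[ii)] Formula \eqref{formula} holds for every closed convex cone $K$ with $\dim\Span K^*\leq m$ and $C\cap\inter K\neq\emptyset$.
\item[iii)] The continuous linear forms, restricted to $C$, form an $m$-lossless space.
\end{itemize}
\end{theorem}

\begin{proof}
i)$\Rightarrow$ii): The inclusion $\supseteq$ in \eqref{formula} always holds. Let $\psi\in(C\cap K)^*$. Projecting onto $\Span(K^*\cup\{\psi\})$, we may assume that $\dim V\leq m+1$, so that $\Gamma=\clo[\hom(C)]$ is convex. Each point of $\Gamma\cap\inter K$ is a limit of points of $\hom(C)\cap K$, so $\psi$ is nonnegative there. Adding small multiples of a point of $C\cap\inter K$ shows that $\psi\in(\Gamma\cap K)^*$. This cone equals $\Gamma^*+K^*$ because $\Gamma$ meets $\inter K$ \cite[Corollary 16.4.2]{Roc}, and $\Gamma^*=C^*$.

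ii)$\Rightarrow$iii): The dual of the cone $\{\phi_1\geq0,\dots,\phi_m\geq0\}$ is $\cone\{\phi_1,\dots,\phi_m\}$.

iii)$\Rightarrow$i): Let $D=TC\subseteq\R^{m+1}$, and suppose that $y\in\cone(D)\setminus\clo[\hom(D)]$. Then $y\neq0$, and $D$ contains a point $d_0\notin\R y$. Choose a linear hyperplane that contains $d_0$ but not $y$, and in it the vertices $d_0,\dots,d_m$ of a simplex with barycentre $0$. The vectors $y-\varepsilon d_i$ form a basis of $\R^{m+1}$. For small $\varepsilon>0$, their conic hull contains no nonzero point of $D$. The dual basis $\phi_0,\dots,\phi_m$ satisfies $\phi_i(y)=1/(m+1)$ for all $i$, and $\phi_i(d_0)=\phi_i(y)/\varepsilon>0$ for $i\geq1$. Moreover, $-\phi_0\geq0$ on $D\cap\{\phi_1,\dots,\phi_m\geq0\}$. By iii), $-\phi_0-\sum\xi_i\phi_i\geq0$ on $D$ for some $\xi_i\geq0$. This inequality extends to $y$, where it is false.
\end{proof}

Taking $V=\R^2$ and $m=2$ gives the main theorem of \cite{Hauser} whenever $C$ meets $\inter K$. That theorem also allows cones $K$ with nonempty interior that only satisfy $\clo[\cone(C)\cap K]=\clo[\cone(C)]\cap K$. The additional case is one-dimensional, since a line then separates $C$ from $K$. It has no analogue in $\R^3$: the sets $C=\{x_3<0\}\cup\{0,\pm e_1,\pm e_2\}$ and $K=\{x_3\geq|x_1-x_2|\}$ satisfy all these hypotheses, but $C\cap K=\{0\}$, while $C^*+K^*$ is orthogonal to $e_1+e_2$.

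\begin{corollary}\label{ranges}
A linear space $F$ of functions is $m$-lossless if and only if every map into $\R^{m+1}$ with components in $F$ has a homogenization-convex range.
\end{corollary}

\begin{proof}
Apply the equivalence of i) and iii) to each such range.
\end{proof}

For instance, the components of a smooth map $\R^n\to\R^d$ with dense range span an $m$-lossless space for all $m$ and $d$. A dimension bound therefore needs a hypothesis such as admissibility.

\subsection{An S-Lemma for $m$ Constraints}

For a linear space $L\subseteq\mathscr S_n$, let $F_L$ consist of all functions $x^{\T}Ax+2\ell^{\T}x+\beta$ with $A\in L$, $\ell\in\R^n$ and $\beta\in\R$.

\begin{definition}
A linear space $L\subseteq\mathscr S_n$ is $m$-degenerate if it contains a positive definite matrix and each of its singular positive semidefinite members has a kernel of dimension at least $m$. For $n=0$ we regard both conditions as satisfied.
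\end{definition}

This property is invariant under congruence. If $I\in L$, it says that the smallest eigenvalue of every member of $L$ has multiplicity at least $m$.

\begin{example}\label{hermitian}
Let $\mathbb F$ be the real, complex or quaternionic numbers, with $c=\dim_\R\mathbb F$. If $n\geq csk$ with $s,k\geq1$, then $\mathscr S_n$ has a $ck$-degenerate subspace of dimension $s+c\binom s2$ that contains $I$.
\end{example}

\begin{proof}
Let a Hermitian matrix $A\in\mathbb F^{s\times s}$ act on $\mathbb F^{s\times k}\oplus\R^{n-csk}$ by $(X,v)\mapsto(AX,A_{11}v)$. If this operator is singular and positive semidefinite, then $A$ is singular, and the solutions of $AX=0$ form a space of real dimension at least $ck$.
\end{proof}

The next lemma shows that degenerate spaces arise from all lossless admissible spaces, quadratic or not.

\begin{lemma}\label{jets}
Let $F$ be admissible and $m$-lossless, and let $L\subseteq\mathscr S_n$ consist of the matrices of the quadratic terms in the Taylor expansions of its members at $0$. Then $\dim F=1+n+\dim L$, and $L$ is $m$-degenerate.
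\end{lemma}

\begin{proof}
Let $g\in F$ satisfy $g(x)=x^{\T}Ax+o(\|x\|^2)$ with $A\succeq0$. Given $\eta>0$, choose $\varepsilon\in(0,1)$ such that $g+\eta\varepsilon\geq0$ for $\|x\|^2\leq\varepsilon$. Then $g+\eta\varepsilon\geq\xi(\varepsilon-\|x\|^2)$ on $\R^n$ for some $\xi\geq0$, and $x=0$ gives $\xi\leq\eta$. Thus $g\geq-\eta(1+\|x\|^2)$ for all $\eta>0$, so $g\geq0$ everywhere. Applying this to $\pm g$ with $A=0$, we see that members of $F$ are determined by their expansions. The dimension formula follows.

Clearly $I\in L$. Suppose that $A\in L$ is positive semidefinite and that $Z=\ker A$ satisfies $0<\dim Z<m$. Take $g$ as above. Choose $\theta>0$ with $v^{\T}Av\geq2\theta\|v\|^2$ on $Z^\perp$, and then $\varepsilon>0$ with $|g(x)-x^{\T}Ax|\leq\theta\varepsilon^2/2$ for $\|x\|\leq2\varepsilon$. Let $P_Z$ be the orthogonal projection onto $Z$. By Corollary \ref{ranges}, the map
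\[
f(x)=\bigl(P_Zx,\ \|x\|^2-\varepsilon^2,\ g(x)-\theta\varepsilon^2\bigr)\in Z\times\R^2
\]
has a homogenization-convex range. For $u\in Z$ of norm $\varepsilon$, the sum $f(u)+f(-u)$ is a positive multiple of $(0,0,-1)$. Hence $f(x_\nu)/\|f(x_\nu)\|\to(0,0,-1)$ for some sequence $(x_\nu)$. The last component of $f(x_\nu)$ eventually lies in $[-\theta\varepsilon^2,0)$, so the other components tend to $0$. But $P_Zx_\nu\to0$ and $\|x_\nu\|\to\varepsilon$ imply $\liminf g(x_\nu)\geq3\theta\varepsilon^2/2$, a contradiction.
\end{proof}

For the converse we quote a result of Agrachev \& Sachkov.

\begin{lemma}[{\cite[Chapter 20]{AS}}]\label{zero}
Let $q:\R^d\to\R^k$ be a homogeneous quadratic map, with $d\geq1$. Suppose that for every nonzero linear form $\lambda$ on $\R^k$, the quadratic form $\lambda\circ q$ is negative definite on some subspace of dimension $k$. Then $q(u)=0$ for some $u\neq0$.
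\end{lemma}

\begin{theorem}\label{quadratic}
Let the linear space $L\subseteq\mathscr S_n$ contain a positive definite matrix. Then $F_L$ is $m$-lossless if and only if $L$ is $m$-degenerate.
\end{theorem}

\begin{proof}
After a change of coordinates, $I\in L$. Necessity follows from Lemma \ref{jets}. For sufficiency, let $Q(x,u)$ be the linear form $A\mapsto x^{\T}Au$ on $L$, and put $Q(x)=Q(x,x)$. The cone $D=\cone Q(\R^n)$ has the compact base $\conv\{Q(x):\|x\|=1\}$. We claim that
\begin{equation}\label{rays}
\text{each extreme ray of $D$ contains $Q(Z)$ for a subspace $Z$ of dimension $m$.}
\end{equation}
An exposed point of the base is exposed by a singular positive semidefinite $A\in L$, and we can take $Z\subseteq\ker A$. Every extreme point is a limit of exposed points \cite[Theorem 18.6]{Roc}, so \eqref{rays} follows by taking a limit of subspaces.

Let $f:\R^n\to\R^{m+1}$ have components in $F_L$, and write $f(x)=T(1,x,Q(x))$ with $T$ linear. Consider
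\[
\Omega=\{(t,\,tx,\,tQ(x)+Y):\ t\geq0,\ x\in\R^n,\ Y\in D\}.
\]
This cone is convex, because for $t=t_1+t_2>0$ we have
\[
t_1Q(x_1)+t_2Q(x_2)=tQ\Bigl(\frac{t_1x_1+t_2x_2}{t}\Bigr)+\frac{t_1t_2}{t}Q(x_1-x_2).
\]
Its points $(t,z,X)$ satisfy $X\in D$ and $\|z\|^2\leq tX(I)$. It follows that $\Omega$ is closed, and that $t+X(I)$ has bounded sublevel sets on $\Omega$.

Let $y\in\cone f(\R^n)$. By Corollary \ref{ranges}, it suffices to show that $y\in\clo[\hom(f(\R^n))]$. The minimizers of $t+X(I)$ on $\Omega\cap T^{-1}(y)$ form a nonempty compact face, so $\Omega\cap T^{-1}(y)$ has an extreme point $\omega=(t,tx,tQ(x)+Y)$. If a linear subspace contains $\omega$, and a neighbourhood of $\omega$ in it lies in $\Omega$, then $T$ is injective on that subspace. Such a subspace therefore has dimension at most $m+1$.

If $Y=0$, then $y=tf(x)$ and we are done. Otherwise let $\Phi$ be the face of $D$ with $Y$ in its relative interior. The identity $Q(u+v)+Q(u-v)=2Q(u)+2Q(v)$ shows that $Q^{-1}(\Phi)$ is a subspace. By \eqref{rays}, it contains a subspace $Z$ of dimension $m$. If $t>0$, consider the points
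\[
\bigl(\tau,\ \tau x+u,\ \tau Q(x)+2Q(x,u)+Y'\bigr),\qquad \tau\in\R,\ u\in Z,\ Y'\in\Span\Phi.
\]
They form a subspace of dimension at least $m+2$. For $(\tau,u,Y')$ near $(t,0,Y)$, the last component is the sum of $\tau Q(x+u/\tau)$ and $Y'-Q(u)/\tau\in\Phi$, so the point lies in $\Omega$. This is a contradiction.

Thus $t=0$ and $\dim\Phi\leq m+1$. A nonzero linear form on $\Span\Phi$ that vanishes at $Y$ is negative on an extreme ray of $\Phi$. By \eqref{rays}, Lemma \ref{zero} therefore applies to the map $Q^{-1}(\Phi)\to\Span\Phi/\R Y$ induced by $Q$. It gives $u\neq0$ with $Q(u)\in\R Y$. Both $Q(u)$ and $Y$ are positive at $I$, so after scaling, $Q(u)=Y$. Then $y=\lim_{\tau\to\infty}\tau^{-2}f(\tau u)$.
\end{proof}

\subsection{Generalization to Hilbert Spaces}

For a space $L$ of bounded self-adjoint operators on a real Hilbert space $H$, define $F_L$ as before. The case $m=1$ of the next theorem is the Hilbert space S-Lemma of \cite{Hauser}.

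\begin{theorem}\label{hilbert}
Suppose that $I\in L$. Then $F_L$ is $m$-lossless if and only if there is no $A\in L$ for which the minimum of the spectrum is an isolated eigenvalue of multiplicity less than $m$.
\end{theorem}

\begin{proof}
If such an $A$ exists, shift it so that the eigenvalue is $0$. The second paragraph of the proof of Lemma \ref{jets}, with $g(x)=\langle x,Ax\rangle$, shows that $F_L$ is not $m$-lossless.

For the converse we may assume $\dim L<\infty$, since only $m+1$ functions occur at a time. Pass to an ultrapower $\tilde H$, the Hilbert space of bounded sequences in $H$ modulo those tending to $0$ along a fixed free ultrafilter. Quadratic maps into finite-dimensional spaces extend to $\tilde H$ by taking limits, and the closures of their ranges do not change. The image under $Q$ of the unit sphere of $\tilde H$ is the closure of the image of the unit sphere of $H$. Hence $D=\cone Q(\tilde H)$ has a compact base.

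Let $A\succeq0$ expose a point $Y$ of this base, with $Y(A)=0$. By hypothesis, the spectral subspace of $A$ for $[0,1/\nu]$ contains a subspace $Z_\nu\subseteq H$ of dimension $m$. On the unit spheres of the $Z_\nu$, the map $Q$ tends uniformly to $Y$. A diagonal argument gives such a sequence for every extreme point of the base. Orthonormal bases of the $Z_\nu$ define $m$ orthonormal vectors of $\tilde H$, which proves \eqref{rays} in $\tilde H$.

The proof of Theorem \ref{quadratic} now applies with two changes. The extreme point $\omega$ exists by weak compactness and the Krein--Milman theorem. In the last step, compactness of the unit sphere of linear forms shows that finitely many extreme rays of $\Phi$ suffice, so Lemma \ref{zero} can be applied on a finite-dimensional subspace.
\end{proof}

\section{The Largest Lossless Spaces}

Let $\delta(n,m)$ be the largest dimension of an $m$-degenerate subspace of $\mathscr S_n$. Lemma \ref{jets} and Theorem \ref{quadratic} give
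\begin{equation}\label{reduction}
N(n,m)=1+n+\delta(n,m).
\end{equation}
To compute $\delta$, we deform an $m$-degenerate space into a space of block matrices, and then show that a typical $m\times m$ block carries at most four parameters.

\subsection{Block Form}

We say that an $m$-degenerate space $L\ni I$ is in {\em block form} if there is an orthogonal decomposition $\R^n=E_1\oplus\dots\oplus E_{t+1}$, with projections $P_i$, such that $\dim E_i=m$ for $i\leq t$ and
\[
P_iMP_j+P_jMP_i\in L\qquad\text{for all $M\in L$ and all $i,j$.}
\]
We call $E_{t+1}$ the {\em remainder}; it may be zero. Fixing orthonormal bases, we write $L_{ij}$ for the space of $(i,j)$ blocks. If $W$ is a sum of some of the $E_i$, then the compression $L_W$ of $L$ to $W$ is $m$-degenerate, as one sees by adding the projection onto $W^\perp$. In particular, $L_{ii}=\R I$ for $i\leq t$, and deleting some of $E_1,\dots,E_t$ leaves a space in block form.

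\begin{lemma}\label{block}
For every $m$-degenerate subspace of $\mathscr S_n$ there is one of the same dimension that is in block form, and whose compression to the remainder is $(m+1)$-degenerate.
\end{lemma}

\begin{proof}
A limit of $m$-degenerate spaces in the Grassmannian is $m$-degenerate, provided that it contains some $G\succ0$. Indeed, if $G_\nu\to G$ and $A_\nu\to A$ are taken from the approximating spaces, then the $m$ smallest eigenvalues of $G_\nu^{-1/2}A_\nu G_\nu^{-1/2}$ coincide, and this persists in the limit.

Among the $m$-degenerate spaces of the given dimension that contain $I$, choose one containing the largest possible number $t$ of mutually orthogonal projections $P_1,\dots,P_t$ of rank $m$. Put $P_{t+1}=I-\sum_{i\leq t}P_i$, apply the congruence by $\sum_i\tau^{2^i}P_i$, and let $\tau\to\infty$. The exponents $2^i+2^j$ for $i\leq j$ are distinct. The limit is spanned by the leading terms of a basis in echelon form, each of which lives in one pair of blocks. It contains all $P_i$, so it is a space $L$ in block form.

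Suppose that its compression to $E_{t+1}$ is not $(m+1)$-degenerate. Then that compression contains some $A\succeq0$ whose kernel $E\subseteq E_{t+1}$ has dimension exactly $m$. Apply the congruence that multiplies $E$ by $\tau$ and fixes $E^\perp$, and let $\tau\to\infty$. The limit contains $P_1,\dots,P_t$, $A$ and the projection onto $E$. A further congruence on the range of $A$ turns $A$ into a projection. This contradicts the maximality of $t$.
\end{proof}

\begin{lemma}\label{walks}
If $L$ is in block form, $M\in L$ and $i\leq t$, then the $(i,i)$ block of every power of $M$ is scalar.
\end{lemma}

\begin{proof}
Let $G\in L$ be positive definite, and let $\lambda$ be the largest eigenvalue of the $(i,i)$ block of $G^{-1}$. This block has the same nonzero eigenvalues as $G^{-1/2}P_iG^{-1/2}$. Hence $G-\lambda^{-1}P_i$ is positive semidefinite, and its nullity is the multiplicity of $\lambda$. That multiplicity must be $m$, so the block is scalar. Now take $G=I-\varepsilon M$ and expand in $\varepsilon$.
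\end{proof}

We will take $M$ to be a linear combination of matrices supported on single pairs of blocks, and extract a coefficient. The result is a sum over closed walks from $i$. In particular, the product $g$ of blocks around a cycle through $i$ has $g+g^{\T}$ scalar, since the only closed walks that use each edge once are the two orientations. The same holds if one vertex of the cycle is a sum $W$ of other blocks and a member of $L_W$ is inserted there.

The second power shows that the off-diagonal part of the $i$-th block column is a similarity. Therefore
\begin{equation}\label{one}
\text{deleting one $E_i$ with $i\leq t$ lowers $\dim L$ by at most $n-m+1$.}
\end{equation}
This gives a first estimate, which has the same form as Zak's bound for secant defective varieties \cite{Zak}.

\begin{corollary}\label{crude}
An $m$-degenerate subspace of $\mathscr S_n$ has dimension at most $d(n)=n(n-m+2)/(2m)$.
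\end{corollary}

\begin{proof}
We use induction, starting from $n=0$. For $n>0$, let $\mu\in[m,n]$ be maximal such that a $\mu$-degenerate space of the given dimension exists. Lemma \ref{block}, applied with $\mu$, gives $t\geq1$. By \eqref{one}, the dimension is at most $n-\mu+1+d(n-\mu)$. Finally, $d(n)-d(n-\mu)=\frac\mu m\bigl(n-\mu+1+\frac{\mu-m}2\bigr)\geq n-\mu+1$.
\end{proof}

\subsection{Spaces of Similarities}

From now on, $c=\gcd(m,4)$. By a {\em quaternion algebra} we mean a space $\HH=\Span\{I,x,y,xy\}$, where $x$ and $y$ are anticommuting skew-symmetric orthogonal $m\times m$ matrices. Part i) of the next lemma is the easy beginning of Hurwitz--Radon theory.

\begin{lemma}\label{algebra}
i) If a linear space of $m\times m$ similarities has dimension at most $4$, then it has dimension at most $c$.

ii) If $\HH$ is a quaternion algebra and $gh+(gh)^{\T}$ is scalar for all $h\in\HH$, then $g\in\HH$. The same holds with $hg$ in place of $gh$.
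\end{lemma}

\begin{proof}
i) After multiplication by an orthogonal matrix, a nonzero space contains $I$. By polarization, its traceless members are skew-symmetric, and two of them anticommute if they are orthogonal in the trace inner product. Thus dimension at least $2$ gives a complex structure on $\R^m$, and dimension at least $3$ gives a quaternionic one.

ii) Subtract from $g$ its orthogonal projection onto $\HH$. Then every $gh$ is skew-symmetric. So $g$ anticommutes with $x$, $y$ and $xy$. The first two relations make it commute with $xy$, whence $g=0$. The last assertion follows by transposition.
\end{proof}

An {\em edge system} assigns to each pair of distinct vertices $i,j$ a linear space $\G_{ij}=\G_{ji}^{\T}$ of $m\times m$ similarities, such that $g+g^{\T}$ is scalar for every product $g\in\G_{ij}\G_{jk}\G_{kl}\G_{li}$ with $i,j,k,l$ distinct. We call a pair {\em heavy} if $\dim\G_{ij}\geq5$.

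\begin{lemma}\label{cycles}
In an edge system the following hold.

i) Suppose that the four spaces along a cycle $i,j,k,l$ have dimension at least $4$, and that some product around it has nonzero trace. Then $\G_{ij}=\HH a$ and $\G_{il}=\HH b$ for one quaternion algebra $\HH$ and orthogonal matrices $a,b$.

ii) Two vertices have at most $m^2$ common neighbours along heavy pairs.
\end{lemma}

\begin{proof}
i) Denote the four spaces, in order, by $\G_1,\dots,\G_4$. Choose orthogonal matrices $a_\nu\in\G_\nu$ that maximize the trace of $g=a_1a_2a_3a_4$. Then $g+g^{-1}=2\tau I$ with $\tau>0$. Put $b_\nu=a_1\cdots a_\nu$, $b_0=I$ and $\G'_\nu=b_{\nu-1}\G_\nu b_\nu^{\T}$. Each $\G'_\nu$ contains $I$, and all products in $\G'_1\G'_2\G'_3\G'_4g$ have scalar symmetric part.

The traceless members of $\G'_\nu$ are skew-symmetric and form a space of dimension at least $3$. If such a member $x$ is orthogonal, then so is $I\cos\theta+x\sin\theta$, and maximality gives $\tr(xg)=0$. We can successively choose skew-symmetric orthogonal $x\in\G'_1$, $y\in\G'_2$, $z\in\G'_3$ with $\tr(xyg)=\tr(xzg)=\tr(yzg)=0$. The six matrices $xg,yg,zg,xyg,xzg,yzg$ are then skew-symmetric. This means that
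\[
g^{-1}v=vg\quad(v=x,y,z),\qquad yx=-xyg^2,\quad zx=-xzg^2,\quad zy=-yzg^2.
\]
Hence $zyx=-yzxg^{-2}=yxz=-xyzg^{-2}$, and so $(xyzg)^{\T}=-zyxg=xyzg^{-1}$. The symmetric part of $xyzg$ is therefore $\tau xyz$, which forces $xyz=\pm I$. Now $g^{-1}xyz=xyzg$ gives $g=g^{-1}$, so $g=I$. Thus $I,x,y,z$ span a quaternion algebra $\HH$.

For $w\in\G'_4$, the products $w,xw,yw,zw$ have scalar symmetric part. Lemma \ref{algebra} ii) gives $\G'_4\subseteq\HH$, with equality by dimension. The same lemma, applied to $\G'_1\G'_4$, gives $\G'_1=\HH$. So $\G_1=\HH a_1$ and $\G_4^{\T}=\HH a_4^{\T}$.

ii) For each common heavy neighbour $j$ of $i$ and $k$, choose a nonzero $h_j\in\G_{ij}\G_{jk}$. If there are more than $m^2$ of them, then $\tr(h_jh_l^{\T})\neq0$ for some $j\neq l$. Part i) then gives $\dim\G_{ij}=4$, a contradiction.
\end{proof}

The last lemma converts information about products into a dimension bound.

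\begin{lemma}\label{rank}
Let $\B_i$ $(i\in J)$ be linear spaces of $r\times m$ similarities. Suppose that for $i\neq j$ the products in $\B_j^{\T}\B_i$ lie in a linear space of similarities of dimension at most $c$. Let $W_i$ be the span of the ranges of the members of $\B_i$. Then there are subspaces $Y_i\subseteq W_i$ such that $Y_i\perp W_j$ for $j\neq i$ and
\[
\dim\B_i\leq\dim Y_i+\frac cm(\dim W_i-\dim Y_i).
\]
\end{lemma}

\begin{proof}
Let $\mathcal Z$ consist of the members of $\B_i$ whose ranges are orthogonal to all $W_j$ with $j\neq i$, and let $Y_i$ be the span of these ranges. Taking first columns shows that $\dim\mathcal Z\leq\dim Y_i$.

For as long as possible, choose $B_\alpha\in\B_i$ and $B'_\alpha\in\bigcup_{j\neq i}\B_j$ such that $(B'_\alpha)^{\T}B_\alpha\neq0$ and $(B'_\beta)^{\T}B_\alpha=0$ for $\beta<\alpha$. After $k$ steps, the block matrix $((B'_\beta)^{\T}B_\alpha)$ is triangular with invertible diagonal blocks. So the ranges of the $B_\alpha$ are independent modulo $Y_i$, and $km\leq\dim W_i-\dim Y_i$. When the process stops, $\mathcal Z$ is the common kernel of the $k$ maps $B\mapsto(B'_\beta)^{\T}B$. Each of them has rank at most $c$, so $\dim\B_i\leq\dim\mathcal Z+ck$.
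\end{proof}

\subsection{The Leading Term}

In the next proof we pass to subspaces on which certain bilinear maps behave independently. This device is modelled on rank reduction for systems of polynomials, as in \cite{GT}.

\begin{lemma}\label{peel}
If $L$ is in block form with a remainder of dimension $r$, then
\[
\dim L\leq\frac{c}{2m^2}(n^2-r^2)+\dim L_{E_{t+1}}+O(n).
\]
\end{lemma}

\begin{proof}
By Ramsey's theorem, there is $R=R(m)$ such that every graph on $R$ vertices has a clique of size $m^2+3$ or an independent set of size $m$. We claim that if $t\geq R$, then $m$ of the spaces $E_1,\dots,E_t$ can be deleted at a loss of at most $cn+O(1)$ dimensions of $L$. This loss equals $\frac c{2m^2}(n^2-(n-m^2)^2)+O(1)$. The lemma follows by repeating the deletion until $t<R$, and then using \eqref{one}.

To prove the claim, let $W=E_{R+1}\oplus\dots\oplus E_{t+1}$. For $i\leq R$, let $\B_i$ be the space of blocks $E_i\to W$ of members of $L$. Given $B_i\in\B_i$, put $g_{ij}=B_i^{\T}B_j$, and apply Lemma \ref{walks} to $M=\sum_{i\leq R}\varepsilon_i(B_i+B_i^{\T})$. For distinct $i,j,k,l$, the coefficients of $\varepsilon_i^2\varepsilon_j^2$ in $M^4$ and of $\varepsilon_i^2\varepsilon_j^2\varepsilon_k^2\varepsilon_l^2$ in $M^8$ show that
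\begin{equation}\label{gram}
g_{ij}g_{ji}\quad\text{and}\quad\sum g_{ij'}g_{j'k'}g_{k'l'}g_{l'i}\quad\text{are scalar,}
\end{equation}
where $(j',k',l')$ runs over the six orderings of $j,k,l$.

Start with $\B'_i=\B_i$, and let $\G_{ij}$ denote the span of $(\B'_i)^{\T}\B'_j$. If some $\G_{ij}$ with $i\neq j$ can be made smaller by replacing each $\B'_i$ with a subspace of codimension at most $R^2m^4$, make this replacement. The process stops after at most $R^2m^2$ steps, so each $\B'_i$ has codimension $O(1)$ in $\B_i$.

Now, for each $i<j$, choose pairs $(B,B')\in\B'_i\times\B'_j$ whose products $B^{\T}B'$ form a basis of $\G_{ij}$. We choose the pairs one at a time, and require the ranges in each new pair to be orthogonal to the ranges in all earlier pairs, for all indices. There are at most $R^2m^2$ earlier matrices, so this imposes at most $R^2m^4$ linear conditions on each space. Such conditions do not shrink $\G_{ij}$, so the choice is always possible. Linear combinations of the chosen matrices realize arbitrary values $g_{ij}\in\G_{ij}$, simultaneously for all $i<j$. Taking $g_{ik}=g_{jl}=0$ in \eqref{gram}, we conclude that the $\G_{ij}$ form an edge system.

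By Lemma \ref{cycles} ii), the heavy pairs contain no clique of size $m^2+3$. So there is a set $J$ of $m$ indices without a heavy pair. By Lemma \ref{algebra} i), Lemma \ref{rank} applies to the $\B'_i$ with $i\in J$. Put $y=\sum_{i\in J}\dim Y_i$. The orthogonality relations give $\dim W_i-\dim Y_i\leq n-y$, whence
\[
\sum_{i\in J}\dim\B'_i\leq y+c(n-y)\leq cn.
\]
Deleting the $E_i$ with $i\in J$ loses at most $\sum_{i\in J}\dim\B_i+(Rm)^2\leq cn+O(1)$ dimensions, as claimed.
\end{proof}

We can now prove the first of our two main results.

\begin{theorem}\label{main}
For every fixed $m\geq3$,
\[
N(n,m)=\frac{n^2}{8\lceil m/4\rceil^2}+O(n).
\]
\end{theorem}

\begin{proof}
Put $k=4\lceil m/4\rceil$ and $\gamma_m=2/k^2$. By \eqref{reduction}, we must show that $\delta(n,m)=\gamma_mn^2+O(n)$. The lower bound is Example \ref{hermitian} over the quaternions, with $k/4$ columns and $s=\lfloor n/k\rfloor$.

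For every $\mu\geq m$ we have $\gcd(\mu,4)/(2\mu^2)\leq\gamma_m$. Indeed, $k\leq\mu$ if $4\mid\mu$. If $\mu$ is odd, then $k\leq\mu+3\leq2\mu$. In the remaining case $\mu\geq6$, and $k^2\leq(\mu+2)^2\leq2\mu^2$.

Apply Lemmas \ref{block} and \ref{peel} with $\mu=m,m+1,\dots,k^2-1$ in turn, each time to the compression to the preceding remainder. This leaves a $k^2$-degenerate space on a remainder of some dimension $r$, and the total loss is at most $\gamma_m(n^2-r^2)+O(n)$. By Corollary \ref{crude}, the last space has dimension at most $r^2/(2k^2)\leq\gamma_mr^2$.
\end{proof}

\subsection{Exact Values}

To remove the error term we follow the stability method of extremal graph theory \cite{Sim}. An optimal space in block form has a large quaternionic part, and this part controls the rest.

\begin{theorem}\label{exact}
Formula \eqref{value} holds for all $s\geq1$ if $m\in\{1,2,4\}$. If $m$ is any multiple of $4$, it holds for all sufficiently large $s$.
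\end{theorem}

\begin{proof}
By \eqref{reduction}, we must show that $\delta(sm,m)=s+c\binom s2$. Example \ref{hermitian} gives the lower bound, and for $m\in\{1,2,4\}$ Corollary \ref{crude} gives the upper bound. Now let $4\mid m$ and $n=sm$, and let $L$ be as in Lemma \ref{block} with $\dim L\geq2s^2-s$. We prove that $\dim L\leq2s^2-s$ for large $s$.

{\em Almost all blocks have dimension four.} Let $r=\dim E_{t+1}$. Lemma \ref{peel} and Theorem \ref{main} give
\[
\gamma_mn^2-s\leq\gamma_m(n^2-r^2)+\gamma_{m+1}r^2+O(n).
\]
Since $\gamma_{m+1}<\gamma_m$, we get $r=O(\sqrt n)$. The blocks that involve the remainder contribute $O(n^{3/2})$ dimensions, so $\sum_{i<j\leq t}\dim L_{ij}\geq2t^2-o(t^2)$. By Lemma \ref{walks}, the $L_{ij}$ with $i,j\leq t$ form an edge system. By Lemma \ref{cycles} ii), the degrees $d_i$ in its graph of heavy pairs satisfy $\sum\binom{d_i}2\leq m^2\binom t2$. There are thus $O(t^{3/2})$ heavy pairs, each of dimension at most $m$. Call $i$ and $j$ {\em adjacent} if $\dim L_{ij}=4$. It follows that all but $o(t^2)$ pairs are adjacent.

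{\em A common quaternion algebra.} After renumbering, vertices $1$ and $2$ have $t-o(t)$ common neighbours $j$. For each of them choose a nonzero $h_j\in L_{1j}L_{j2}$, and select from these matrices a basis of their span. Every $h_j$ has a nonzero inner product with some member of this basis. So there are an index $j_0$ and a set $S\not\ni j_0$ of at least $t/(2m^2)$ common neighbours with $\tr(h_jh_{j_0}^{\T})\neq0$ for $j\in S$. Apply Lemma \ref{cycles} i) to the cycles $1,j,2,j_0$. The resulting algebra is $\HH=L_{1j_0}L_{1j_0}^{\T}$, which does not depend on $j$. After a change of basis in $E_j$, we have $L_{1j}=\HH$ for all $j\in S$.

Let $J$ consist of the vertices $i\neq1$ that are adjacent to at least two thirds of $S$. Then $|J|=t-o(t)$. If $i\in J\cap S$, the cycle $i,l,1$ and Lemma \ref{algebra} ii) show that $L_{il}\subseteq\HH$ for all $l\in S\setminus\{i\}$. If $i\in J\setminus S$, choose a neighbour $l_0\in S$ and a basis of $E_i$ such that $I\in L_{il_0}$. The cycle $i,l,1,l_0$ then shows that $L_{il}\subseteq\HH$ for all $l\in S\setminus\{l_0\}$. Consequently, for large $s$, any two distinct $i,j\in J$ have a common neighbour $l\in S\cap J$ with $L_{il}=L_{jl}=\HH$.

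Let $W$ be the sum of the $E_i$ with $i\notin J$, including the remainder. For $i\in J$, let $\B_i$ be the space of blocks $E_i\to W$. The cycles $i,j,l$ and $i,W,j,l$, together with Lemma \ref{algebra} ii), give
\begin{equation}\label{core}
L_{ij}\subseteq\HH,\qquad\B_i^{\T}G\B_j\subseteq\HH\qquad(i,j\in J,\ i\neq j,\ G\in L_W).
\end{equation}

{\em The count.} Put $p=|J|$ and $q=s-p$, so that $\dim W=qm$ and $q=o(s)$. By \eqref{core},
\begin{equation}\label{count}
\dim L\leq2p^2-p+\sum_{i\in J}\dim\B_i+\dim L_W.
\end{equation}
Taking $G=I$ in \eqref{core} shows that Lemma \ref{rank} applies to the $\B_i$. If at most two of the spaces $W_i$ equal $W$, it gives
\[
\sum_{i\in J}\dim\B_i\leq qm+4pq-4(p-2)/m.
\]
Also $\dim L_W\leq2q^2+O(q)$ by Theorem \ref{main}. Then \eqref{count} yields $\dim L\leq2s^2-s-4(p-2)/m+O(q)$, which is impossible for large $s$.

Hence $W_i=W_j=W_l=W$ for three distinct indices in $J$. All the spaces $Y$ of Lemma \ref{rank} then vanish, so the sum in \eqref{count} is at most $4pq$. Let $U_i$ be the matrix obtained by placing a basis of $\B_i$ side by side, and define $U_j,U_l$ likewise. The matrix $U_j^{\T}U_i$ has blocks in $\HH$ and real rank $qm$, so it has rank $q$ over $\HH$. We may therefore retain $q$ block columns of $U_i$ that form an invertible matrix, and similarly for $U_j$ and $U_l$. For $G\in L_W$, \eqref{core} shows that
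\[
U_j^{\T}GU_j=(U_j^{\T}U_i)(U_l^{\T}U_i)^{-1}(U_l^{\T}GU_j)
\]
is a Hermitian $q\times q$ matrix over $\HH$. Thus $\dim L_W\leq2q^2-q$, and \eqref{count} gives $\dim L\leq2s^2-s$.
\end{proof}

We remark that the restriction to large $s$ cannot be dropped. Consider the matrices $\bigl[\begin{smallmatrix}\alpha I&B\\B^{\T}&\beta I\end{smallmatrix}\bigr]$, where $B$ is left multiplication by an octonion. Since $B$ is a similarity, they form an $8$-degenerate subspace of $\mathscr S_{16}$ of dimension $10$. Hence $N(16,8)\geq27$, whereas the right-hand side of \eqref{value} is $23$.

\end{document}
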